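# Sequential Batch Sampling Without Total Positivity of Order Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-sided hypothesis about a one-parameter exponential family is tested sequentially, with monotone losses and with batches of size one or two. Greenshtein (1990) proved that Bayes procedures are monotone when the transition laws are strictly totally positive of order three.

We show that order two is enough. If the family is log-concave, a monotone Bayes procedure exists. If its density is everywhere positive and strictly log-concave, every Bayes procedure of a nontrivial problem is monotone. When the natural parameter space is the whole line, no further weakening is possible: for every family that is not log-concave we construct a problem with no monotone Bayes procedure. For gamma scale families the parameter space is a half-line and the threshold is different. Every problem has a monotone Bayes procedure if and only if the shape is at least $1/2$.

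## Introduction

Observations from an exponential family $\{F_\theta\}$ are bought singly or in pairs, in order to decide between $H_1:\theta<\theta_0$ and $H_2:\theta\ge\theta_0$. A procedure is monotone if, as the sum of the observations increases, its actions come in the order: accept $H_1$, take one observation, take two, take one, accept $H_2$.

When observations come one at a time, Sobel [16] and Brown, Cohen and Strawderman [1] obtained the corresponding structure for all exponential families; see also [3]. Greenshtein [4] obtained it for batches under an extra hypothesis, that the transition laws of the partial sums are $STP_3$. Some hypothesis is to be expected, since Rieder and Wentges [12] showed that the related onion-skins conjecture on variable group sizes is false. For the general theory of such tests see [11] and [15].

We ask which families have a monotone Bayes procedure for every prior, monotone loss, cost, initial sample size and horizon. We know of no earlier sufficient condition beyond that of [4], and of no characterization. The results are as follows.

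1. Log-concavity, which is total positivity of order two, is sufficient (Theorem 1).
2. It is also necessary if the natural parameter space is $\mathbb R$ (Theorem 2). No regularity of the base measure is assumed, so this settles every family with bounded support.
3. The gamma family of shape $\alpha$ has the property if and only if $\alpha\ge1/2$ (Theorem 3). The test of a normal variance with known mean is exactly the boundary case. By comparison, log-concavity requires $\alpha\ge1$, and order three requires $\alpha=1$ or $\alpha\ge2$ [8, Theorems 1.2 and 1.7].

Section 5 makes the same reduction from order three to order two in the theorem of [4] on more than two batch sizes with affine cost. Apart from the gamma families, we do not classify the non-log-concave families whose parameter space is not $\mathbb R$.

## Section 1: Preliminaries

Let $\nu$ be a measure on $\mathbb R$ that is not concentrated at one point. Put $\psi(\theta)=\log\int e^{\theta x}d\nu(x)$ and $\Theta=\{\psi<\infty\}$, and assume that $\Theta$ has interior points. The $X_i$ are i.i.d. with law $dF_\theta=e^{\theta x-\psi(\theta)}d\nu$, and $S_m=X_1+\dots+X_m$.

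A *problem* for this family consists of the following.

* An initial sample size $I\ge1$ and a horizon $N$, with $I<N\le\infty$.
* A prior $\pi$ on $\Theta$.
* Losses for the terminal decisions $d_1,d_2$. We assume that $w(\theta)=L(\theta,d_1)-L(\theta,d_2)$ is nondecreasing and $\pi$-integrable. To exclude trivial problems, $w$ takes each sign with positive prior probability. Subtracting the smaller loss from both, we take the losses to be $w^+$ and $w^-$.
* Costs $c_i=p+ci$, with $p\ge0$ and $c>0$, for the action $b_i$ of taking a batch of size $i$. At stage $m$ the sizes $1\le i\le\min(M,N-m)$ are available.

Until Section 5 we take $M=2$, and the condition on costs reads $c_1<c_2\le2c_1$. For other costs one of the two sizes is superfluous. The propositions of this section hold for every $M$.

Let
$$h_m(s)=\int e^{\theta s-m\psi(\theta)}d\pi(\theta),$$
and let $E_m$ be the interval on which this integral is finite with $(1+|w|)d\pi$ in place of $d\pi$. Then $S_m\in E_m$ almost surely. The transition operator from stage $m$ to stage $m+1$ is
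$$Pu(s)=E[u(S_{m+1})\mid S_m=s]=\frac1{h_m(s)}\int u(s+x)h_{m+1}(s+x)\,d\nu(x).\tag{1.1}$$
The stage is omitted from the notation, and $P^i$ denotes $i$ successive steps.

Let $\rho_j^m(s)$ be the posterior expected loss of $d_j$. Then $P\rho_j^{m+1}=\rho_j^m$. Moreover $\rho^m_1$ is nondecreasing, $\rho^m_2$ is nonincreasing, and $\rho_1^m-\rho_2^m$ is strictly increasing. The minimal additional risk $V_m$ satisfies
$$V_m=\min\{\rho_1^m,\rho_2^m,\min_i r_i^m\},\qquad r_i^m=c_i+P^iV_{m+i}.\tag{1.2}$$
We use two standard facts of dynamic programming [2], [15]. A procedure is Bayes if and only if it almost surely chooses actions that attain the minimum in (1.2). The value for $N=\infty$ is the limit of the values for finite $N$.

The next proposition is Sobel's argument [16], stated for the likelihood ratio order as in [10]. Write $\sigma\preceq\sigma'$ if $d\sigma'/d\sigma$ is nondecreasing. Let $v_n(\sigma)$ be the minimal risk when the current law of $\theta$ is $\sigma$ and $n$ observations remain.

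**Proposition 1.1:** The quantity $U_n(\sigma)=\int w^+d\sigma-v_n(\sigma)$ is nondecreasing in $n$ and in $\sigma$, and $\int w^-d\sigma-v_n(\sigma)$ is nonincreasing in $\sigma$. In particular, $\rho_1^m-V_m$ is nondecreasing and $\rho_2^m-V_m$ is nonincreasing.

**Proof:** Monotonicity in $n$ is clear. Let $\sigma_{i,x}$ be the posterior after $i$ observations with sum $x$. Then
$$U_n(\sigma)=\max\Big\{0,\ \int w\,d\sigma,\ \max_i\Big[\int E_\theta U_{n-i}(\sigma_{i,S_i})\,d\sigma(\theta)-c_i\Big]\Big\}.$$
If $\sigma\preceq\sigma'$ and $x\le x'$, then $\sigma_{i,x}\preceq\sigma'_{i,x}\preceq\sigma'_{i,x'}$. Also, $S_i$ is stochastically increasing in $\theta$, and $\sigma'$ is stochastically larger than $\sigma$. Induction on $n$ gives $U_n(\sigma)\le U_n(\sigma')$, and a limit gives the case $n=\infty$. The argument for $w^-$ is symmetric. □

**Proposition 1.2:**

(i) $P$ maps nondecreasing functions to nondecreasing functions.

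(ii) $PV_{m+1}\le V_m$.

(iii) If $E_m=\mathbb R$, then $\rho_1^m(s)\to0$ as $s\to-\infty$, and $\rho_2^m(s)\to0$ as $s\to\infty$.

**Proof:** (i) We have $Pu(s)=\int E_\theta u(s+X)\,d\pi(\theta\mid S_m=s)$. The integrand is nondecreasing in $s$ and in $\theta$, and the posterior is stochastically increasing in $s$.

(ii) Given one free observation, any procedure can be imitated at no greater cost by shortening its first batch by one.

(iii) Put $\theta^*=\inf\{w>0\}$ and $d\sigma=e^{-m\psi}d\pi$. Then
$$\rho_2^m(s)\le\int w^-e^{(\theta-\theta^*)s}d\sigma\Big/\int_{\{w>0\}}e^{(\theta-\theta^*)s}d\sigma .$$
The numerator is nonincreasing in $s$ and the denominator is nondecreasing. If $w(\theta^*)\ge0$, the numerator tends to $0$. Otherwise the denominator tends to $\infty$. The case of $\rho_1^m$ is symmetric. □

### Log-Concavity

Let $G$ be $\mathbb R$ with Lebesgue measure or $\mathbb Z$ with counting measure. Integrals and intervals are taken in $G$, and the empty set counts as an interval.

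**Definition 1.1:** The family is *log-concave* if, after an affine change of $X$, the measure $\nu$ has a density $f$ on $G$ such that $\{f>0\}$ is an interval on which $\log f$ is concave. It is *strictly log-concave* if $f>0$ on all of $G$ and $\log f$ is strictly concave.

The transition density in (1.1) is $f(t-s)h_{m+1}(t)/h_m(s)$, so its minors have the same signs as those of $f(t-s)$. Log-concavity says that $f(t-s)$ is $TP_2$, and strict log-concavity says that it is $STP_2$ [6]. If $f$ vanishes somewhere, this kernel is not strictly totally positive of any order.

**Definition 1.2:** A function $u$ on an interval belongs to the class $\mathcal U$ if $\{u\le\varepsilon\}$ is an interval for every $\varepsilon\ge0$. Equivalently,
$$u(s_2)\le\max\{0,u(s_1),u(s_3)\}\qquad\text{whenever }s_1<s_2<s_3 .$$

The class $\mathcal U$ contains all monotone functions and all nonpositive functions. It is closed under maxima, pointwise limits and subtraction of nonnegative constants. Its members may oscillate freely where they are negative.

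## Section 2: Main Theorem

**Definition 2.1** (after [4]): A procedure is *monotone* if for each stage $m$ there are $-\infty\le C_1\le C_2\le C_3\le C_4\le\infty$ such that, almost surely,

* $d_1$ is taken only when $S_m\le C_1$;
* $b_1$ is taken only when $S_m\in[C_1,C_2]\cup[C_3,C_4]$;
* $b_2$ is taken only when $S_m\in[C_2,C_3]$;
* $d_2$ is taken only when $S_m\ge C_4$.

A family has the *monotonicity property* if every problem for it has a monotone Bayes procedure.

**Theorem 1:**

(i) Every log-concave family has the monotonicity property.

(ii) For a strictly log-concave family, every Bayes procedure is monotone.

Put
$$\Delta_m=r_2^m-r_1^m,\qquad u_m=c+PV_{m+1}-V_m=r_1^m-V_m-p .$$
By (1.2) and Proposition 1.2(ii),
$$-p\le u_m\le c,\qquad \Delta_m=Pu_{m+1}.\tag{2.1}$$

Consider the Bayes procedure that takes $d_1$ when it is optimal, otherwise $d_2$ when it is optimal, and otherwise the largest optimal batch. By Proposition 1.1,
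$$\text{this procedure is monotone if every set }\{\Delta_m\le0\}\text{ is an interval.}\tag{2.2}$$

This reduction comes from [4], where it is shown that $u_{m+1}$ has at most two sign changes. A kernel that is only $TP_2$ can increase that number. We shall use the further fact that $u_{m+1}\in\mathcal U$, and prove that log-concavity is enough to preserve $\mathcal U$.

**Lemma 1:** Let $f>0$ be a log-concave probability density on $G$, and let $a\le b$ belong to $G$. Suppose that, up to a null set, $\varphi$ is

* nonnegative and nonincreasing on $(-\infty,a)$,
* nonpositive on $[a,b)$,
* nonnegative and nondecreasing on $[b,\infty)$.

Suppose $F(s)=\int f(t-s)\varphi(t)\,dt$ converges absolutely for all $s$. Then for any $s$ and $\delta>0$ in $G$ there are $A,B\in(0,1]$ with
$$(1+AB)F(s)\le BF(s-\delta)+AF(s+\delta).$$
The inequality is strict if $\log f$ is strictly concave and $\varphi<0$ on a set of positive measure.

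**Proof:** By translation take $s=0$. Put
$$\lambda(t)=\frac{f(t+\delta)}{f(t)},\qquad \mu(y)=\int_{[y,y+\delta)}f,\qquad \kappa(y)=\frac{\mu(y)}{\mu(y-\delta)} .$$
The function $\lambda$ is nonincreasing, and $\kappa(y)$ is its $f$-weighted mean over $[y-\delta,y)$. Hence $\kappa$ is nonincreasing. Define
$$A=\min\{1,\kappa(b)\},\qquad B=\min\{1,1/\kappa(a)\},$$
$$k(t)=Bf(t+\delta)+Af(t-\delta)-(1+AB)f(t).$$
We must show that $\int k\varphi\ge0$. We show that each of the three intervals makes a nonnegative contribution.

*The middle interval.* For $a\le t<b$ put $x=\lambda(t)$ and $z=1/\lambda(t-\delta)$. Since $\lambda(t)\le\lambda(t-\delta)$, $\lambda(t)\le\kappa(a)$ and $\lambda(t-\delta)\ge\kappa(b)$, we have
$$xz\le1,\qquad Bx\le1,\qquad Az\le1 .$$
All three are strict if $\log f$ is strictly concave. The ratio $k(t)/f(t)=Bx+Az-1-AB$ can be written in three ways:
$$B(x-A)-(1-Az)\;=\;A(z-B)-(1-Bx)\;=\;(xz-1)-(x-A)(z-B).$$
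Use the first if $x\le A$, the second if $z\le B$, and the third otherwise. This gives $k(t)\le0$, and $k(t)<0$ in the strictly concave case.

*The right interval.* There $\varphi$ is a positive mixture of indicators of half-lines $[y,\infty)$ with $y\ge b$. With $T=\int_{[y,\infty)}f$,
$$\int_{[y,\infty)}k=A\mu(y-\delta)-B\mu(y)-(1-A)(1-B)T .$$
If $A=1$, this is nonnegative because $\kappa(y)\le\kappa(a)\le1/B$. If $A<1$, then $\kappa\le A$ on $[b,\infty)$, so $T=\sum_{j\ge0}\mu(y+j\delta)\le\mu(y)/(1-A)$. The integral is then at least $A\mu(y-\delta)-\mu(y)\ge0$.

*The left interval.* There $\varphi$ is a positive mixture of indicators of half-lines $(-\infty,y)$ with $y\le a$. With $T'=\int_{(-\infty,y)}f$,
$$\int_{(-\infty,y)}k=B\mu(y)-A\mu(y-\delta)-(1-A)(1-B)T' .$$
If $B=1$, this is nonnegative because $\kappa(y)\ge\kappa(b)\ge A$. If $B<1$, then $\kappa\ge1/B$ on $(-\infty,a]$, so $T'\le\mu(y-\delta)/(1-B)$. The integral is then at least $B\mu(y)-\mu(y-\delta)\ge0$. □

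**Lemma 2:** Let the family be log-concave, and let $u\in\mathcal U$ be bounded.

(i) $Pu\in\mathcal U$.

(ii) If the family is strictly log-concave and $u>0$ outside a bounded set, then $Pu$ can vanish only at the end points of the interval $\{Pu\le0\}$.

**Proof:** Extend $u$ to $G$ by the constant $K=\sup|u|$. The extension is in $\mathcal U$. For a mixture $h(t)=\int_\Theta e^{\theta t}d\sigma(\theta)$, put
$$H(s)=\int f(t-s)h(t)\,dt,\qquad Y(s)=\int f(t-s)h(t)u(t)\,dt,\qquad v=Y/H .$$
When $h=h_{m+1}$ we have $v=Pu$. When $h$ and $H$ are finite everywhere, $H$ is continuous, and so is $v$ by Scheffé's lemma.

*Step 1.* Assume that $f>0$ and that $h$ and $H$ are finite everywhere. For $h=h_{m+1}$, finiteness follows from $f>0$.

Let $\varepsilon\ge0$ be such that $\{u\le\varepsilon\}$ is nonempty and bounded. Up to a null set, this interval is some $[a,b)$. Put $\theta=h'(a)/h(a)$. It is the mean of a probability on the interval $\Theta$, so it lies in $\Theta$. The convex function $e^{-\theta t}h(t)$ is minimal at $a$. Since $u\in\mathcal U$, the function
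$$\varphi(t)=e^{-\theta t}h(t)\,(u(t)-\varepsilon)$$
has the shape required in Lemma 1. Apply that lemma to the density $f(x)e^{\theta x-\psi(\theta)}$. Then $F(s)=e^{-\theta s-\psi(\theta)}H(s)(v(s)-\varepsilon)$. So for any $s$ and $\delta>0$ there are $A',B'>0$ with
$$v(s)-\varepsilon\le B'\,(v(s-\delta)-\varepsilon)+A'\,(v(s+\delta)-\varepsilon).\tag{2.3}$$

*Step 2.* Under the assumptions of Step 1 we show that $v\in\mathcal U$. We may replace $u$ by $K$ outside $[-n,n]$ and afterwards let $n\to\infty$.

Suppose $s_1<s_3$ and
$$\varepsilon:=\max_{[s_1,s_3]}v>\max\{0,v(s_1),v(s_3)\}.$$
Let $s$ be the leftmost point of $[s_1,s_3]$ at which $v=\varepsilon$. Since $v(s_1)<\varepsilon$, we have $u<\varepsilon$ on a set of positive measure. Since $v(s)=\varepsilon$ and $f>0$, it follows that $K>\varepsilon$. Thus $\{u\le\varepsilon\}$ is nonempty and bounded. Choose $\delta$ with $s\pm\delta\in[s_1,s_3]$. The left side of (2.3) is zero and the right side is negative, a contradiction.

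*Step 3.* Now let $f$ be any log-concave density. First let $\sigma$ be the restriction of $e^{-(m+1)\psi}\pi$ to a compact subinterval of $\Theta$ of positive prior mass. Then $Y$ and $H$ are continuous and grow at most exponentially.

Let $\gamma_n$ be the probability density on $G$ proportional to $e^{-nx^2}$. The convolution $f*\gamma_n$ is positive and log-concave, and it has the same $\Theta$. Replacing $f$ by $f*\gamma_n$ replaces $v$ by $(Y*\gamma_n)/(H*\gamma_n)$, which is in $\mathcal U$ by Step 2. Letting $n\to\infty$ gives $v\in\mathcal U$. Finally, let the compact interval increase to $\Theta$. By dominated convergence $v\to Pu$ on $E_m$. This proves (i).

(ii) If $u\ge0$ almost everywhere, then $Pu>0$. Otherwise (2.3) holds strictly with $\varepsilon=0$. If $s\in\{Pu\le0\}$ is not an end point, choose $\delta$ so that $s\pm\delta$ lie in this interval. Then $Pu(s)<0$. □

**Remark on Lemma 2.** For constant $h$ and $u\ge0$, part (i) is the strong unimodality of log-concave laws, due to Ibragimov [5] on $\mathbb R$ and to Keilson and Gerber [7] on $\mathbb Z$. Two extensions are needed here. The prior introduces the weight $h$, and the option of a second observation can give $u_m$ a local maximum inside the region where it is negative.

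**Proof of Theorem 1:** (i) By (1.2) and (2.1),
$$u_m=\max\big\{c-P(\rho_1^{m+1}-V_{m+1}),\ \ c-P(\rho_2^{m+1}-V_{m+1}),\ \ -p,\ \ -p-Pu_{m+1}\big\},$$
where the last term is absent if $m=N-1$. The first two terms are monotone by Propositions 1.1 and 1.2. The other two are nonpositive. Hence $u_m\in\mathcal U$. Lemma 2 gives $\Delta_m=Pu_{m+1}\in\mathcal U$, and (2.2) applies.

(ii) It remains to show that ties occur only at the boundaries of the regions. We have $u_{m+1}\ge c-\min\{\rho_1^{m+1},\rho_2^{m+1}\}$, which is positive outside a bounded set by Proposition 1.2(iii). By Lemma 2(ii), $b_1$ and $b_2$ can tie only at the end points of $\{\Delta_m\le0\}$.

By Proposition 1.2(iii) again, the nonincreasing function $\rho_2^n-V_n$ is positive far to the left and tends to $0$ on the right. Since $f>0$, the formula in the proof of Proposition 1.2(i) shows that
$$r_i^m-\rho_2^m=c_i-P^i(\rho_2^{m+i}-V_{m+i})$$
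is strictly increasing. So is $\rho_1^m-\rho_2^m$. Hence $d_2$ is the only optimal action to the right of some point, and is not optimal to the left of it. The symmetric statement holds for $d_1$. Every choice of optimal actions therefore satisfies Definition 2.1. □

## Section 3: The Converse

**Theorem 2:** Suppose $\Theta=\mathbb R$ and the family is not log-concave. Then there is a $\theta_0$ such that, for the linear loss $w(\theta)=\theta-\theta_0$ and every sufficiently large $I$, the following holds. There are a three-point prior and costs $c_1<c_2<2c_1$ for which no Bayes procedure is monotone, whatever the horizon $I+2\le N\le\infty$.

Consequently, a family with $\Theta=\mathbb R$ has the monotonicity property if and only if it is log-concave.

In these problems the monotone procedures are not essentially complete, because a procedure whose risk is nowhere larger than that of a Bayes procedure is itself Bayes.

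**Lemma 3:** Under the assumptions of Theorem 2 there are $\theta_0$, points $x_1<x_2<x_3$ and $0<\delta<(x_3-x_1)/4$ such that
$$F_{\theta_0}\big([x_2-\delta,x_2+\delta]\big)<\min_{i=1,3}F_{\theta_0}\big((x_i-\delta,x_i+\delta)\big).\tag{3.1}$$
They can be chosen so that, for every large $I$, there is a $t$ for which $t-x_1$, $t-x_2$ and $t-x_3$ lie in the support of $S_I$.

**Proof:** Let $\Gamma$ be the group generated by the differences of support points of $\nu$. It is either cyclic or dense. We first obtain (3.1) with all $x_i-x_j\in\Gamma$.

Suppose $\Gamma$ is cyclic. We may assume that $\Gamma=\mathbb Z$ and that $\nu$ has a mass function $f$ on $\mathbb Z$. If $f$ has a zero between two support points, take these three points and any $\theta_0$. Otherwise $f(x)^2<f(x-1)f(x+1)$ for some $x$. Take the points $x-1,x,x+1$, and choose $\theta_0$ so that $F_{\theta_0}$ has equal masses at $x\pm1$. In both cases $\delta=1/3$ works.

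Suppose $\Gamma$ is dense. Let
$$D(x)=\lim_{\delta\downarrow0}\frac{\nu((x-\delta,x+\delta))}{2\delta}$$
where the limit exists in $[0,\infty]$. At Lebesgue almost every point, $D$ is finite and equals the density of the absolutely continuous part of $\nu$. It is infinite almost everywhere with respect to the singular part [13, Theorems 7.14 and 7.15]. In particular $D>0$ at $\nu$-almost every point. We claim that there are $x_1<x_2<x_3$ and $\theta_0$ with
$$e^{\theta_0x_2}D(x_2)<\min_{i=1,3}e^{\theta_0x_i}D(x_i).\tag{3.2}$$

If $\nu$ has a singular part, choose $x_1<x_3$ with $D=\infty$ at one of them and $D>0$ at the other. Choose $x_2$ between them with $D(x_2)<\infty$. Then (3.2) holds for large $|\theta_0|$ of the appropriate sign.

Now let $\nu$ be absolutely continuous, and suppose the claim fails. Take $x_1<x_2<x_3$ at which $D$ is finite, with $D(x_1),D(x_3)>0$. Choose $\theta_0$ to make the two terms on the right of (3.2) equal. The failure of (3.2) says that $\log D(x_2)$ is at least the linear interpolation of $\log D(x_1)$ and $\log D(x_3)$. Thus $D$ is log-concave on a set of full measure, and it agrees almost everywhere with a log-concave function. This contradicts the assumption, and the claim is proved.

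Inequality (3.2) gives (3.1) for small $\delta$. The left side of (3.1) is upper semicontinuous in $x_2$, and the right side is lower semicontinuous in $(x_1,x_3)$. So we may move the points slightly to put their differences in $\Gamma$.

In either case write $x_3-x_2=y-y'$ and $x_3-x_1=z-z'$, where $y,y'$ are sums of $j$ support points and $z,z'$ are sums of $k$ support points. The numbers $y'+z$, $y+z'$ and $y'+z'$ lie in the support of $S_{j+k}$. They equal $t-x_1$, $t-x_2$ and $t-x_3$ for $t=x_3+y'+z'$. For $I>j+k$, add copies of a fixed support point. □

The prior below has a middle point at which both decisions are correct, a device of Kiefer and Weiss [9]. The outer points are placed so that, in the limit, a second observation is needed exactly when $S_{I+1}$ falls in $[t-\delta,t+\delta]$.

**Proof of Theorem 2:** Take the objects given by Lemma 3 and put $s_i=t-x_i$. Shift the parameter so that $\theta_0=0$ and $\nu=F_0$. Let $\gamma\in(0,1)$ lie strictly between the two sides of (3.1).

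For $\lambda,\eta>0$ take $c_1=\eta$ and $c_2=(1+\gamma)\eta$. Give the points $0,\lambda,-\lambda$ the masses
$$1,\qquad \frac\eta\lambda e^{-\lambda(t-\delta)+(I+1)\psi(\lambda)},\qquad \frac\eta\lambda e^{\lambda(t+\delta)+(I+1)\psi(-\lambda)} .$$
The normalization of the prior plays no role, and we omit it. Put
$$g_\pm^m(s)=\exp\{\lambda(\delta\pm(s-t))+(I+1-m)\psi(\pm\lambda)\},\qquad g^m=\min\{g_+^m,g_-^m\}.$$
These functions do not depend on $\eta$, and
$$h_m\rho_1^m=\eta g_+^m,\qquad h_m\rho_2^m=\eta g_-^m,\qquad h_m=1+\frac\eta\lambda(g_+^m+g_-^m).$$

We record what happens at three stages as $\lambda\to\infty$.

(a) For $i=1,3$ we have $g_\pm^I(s_i)=E_0e^{\lambda(\delta\pm(X-x_i))}\to\infty$, because $|X-x_i|<\delta$ with positive probability.

(b) We have $g^{I+1}(s)=e^{\lambda(\delta-|s-t|)}$. Put $q(s)=E_0\min\{1,g^{I+1}(s+X)\}$. Then $q(s_i)\to F_0([x_i-\delta,x_i+\delta])$. This limit exceeds $\gamma$ for $i=1,3$ and is less than $\gamma$ for $i=2$.

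(c) A minimum is at most the geometric mean, so
$$g^{I+2}\le\zeta:=\exp\{\lambda\delta-\tfrac12(\psi(\lambda)+\psi(-\lambda))\}.$$
By (3.1), $\psi(\lambda)+\psi(-\lambda)\ge\lambda(x_3-x_1-2\delta)-O(1)$. Since $x_3-x_1>4\delta$, we get $\zeta\to0$.

Put $v_m=h_mV_m/\eta$ and $R_k=h_Ir_k^I/\eta$. By (1.1),
$$R_1(s)=h_I(s)+E_0v_{I+1}(s+X_1),\qquad R_2(s)=(1+\gamma)h_I(s)+E_0v_{I+2}(s+X_1+X_2).$$
In these units any batch costs at least $h_m\ge1$. Hence, for every $N\ge I+2$,
$$0\le v_{I+2}\le\zeta,\qquad \min\{1,g^{I+1}\}\le v_{I+1}\le\min\{h_{I+1}+\zeta,\ g^{I+1}\}.$$
Since $E_0h_{I+1}(s+X)=h_I(s)$, it follows that
$$|R_1-R_2-(q-\gamma)|\le h_I-1+\zeta,\qquad R_2\le2h_I+\zeta.\tag{3.3}$$

Choose $\lambda$ large, and then $\eta$ so small that $h_I$ is close to $1$ at $s_1,s_2,s_3$. The functions $q$, $g^I$ and $h_I$ are continuous. By (a), (b), (c) and (3.3), we have $R_2<\min\{R_1,g^I\}$ near $s_1$ and near $s_3$, and $R_1<R_2$ near $s_2$.

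Every Bayes procedure therefore takes $b_2$ near $s_3$ and near $s_1$, and does not take it near $s_2\in(s_3,s_1)$. All three neighborhoods have positive probability, so no Bayes procedure is monotone. □

## Section 4: The Gamma Family

Let $d\nu=x^{\alpha-1}dx/\Gamma(\alpha)$ on $(0,\infty)$. Then $\Theta=(-\infty,0)$ and $e^{-\psi(\theta)}=|\theta|^\alpha$. All functions of $s$ are considered on $(0,\infty)$.

**Theorem 3:** The gamma family of shape $\alpha$ has the monotonicity property if and only if $\alpha\ge1/2$.

For each $\alpha<1/2$ there is a problem with two simple hypotheses, $0$–$1$ loss, $c_2=\frac43c_1$ and $N=\infty$ in which, for every $I\ge1$, no Bayes procedure is monotone.

The range $1/2\le\alpha<1$ shows that the assumption $\Theta=\mathbb R$ cannot be dropped from Theorem 2. What replaces log-concavity of $X_1$ in this range is the shape of the density of $X_1+X_2$.

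Put
$$J^a\varphi(s)=\frac1{\Gamma(a)}\int_s^\infty(t-s)^{a-1}\varphi(t)\,dt .$$
Then
$$h_mPu=J^\alpha(h_{m+1}u),\qquad h_mP^2u=J^{2\alpha}(h_{m+2}u).$$
Each $h_m$ is convex and decreasing. By Scheffé's lemma, $Pu$ is continuous for bounded $u$.

The next lemma is a form of the classical fact that a minimum of superharmonic functions is superharmonic. We prove it through Marchaud's formula for a fractional derivative [14].

**Lemma 4:** Let $0<\alpha<1$. Let $\omega_1,\omega_2$ be continuous with $0\le\omega_i\le H$, where $H$ is nonincreasing and $J^\alpha H<\infty$. If $J^\alpha\omega_1$ and $J^\alpha\omega_2$ are nonincreasing, so is $J^\alpha\min\{\omega_1,\omega_2\}$.

**Proof:** Let $\omega$ be locally Lipschitz with $0\le\omega\le H$. Then $J^\alpha\omega$ is continuous, and $\Gamma(\alpha)[J^\alpha\omega(s)-J^\alpha\omega(s-\varepsilon)]$ equals
$$\int_0^\infty[x^{\alpha-1}-(x+\varepsilon)^{\alpha-1}]\,\omega(s+x)\,dx-\int_{-\varepsilon}^0(x+\varepsilon)^{\alpha-1}\omega(s+x)\,dx .$$
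Both kernels have mass $\varepsilon^\alpha/\alpha$, so we may replace $\omega(s+x)$ by $\omega(s+x)-\omega(s)$. The second integral is then $O(\varepsilon^{1+\alpha})$. By dominated convergence in the first, $J^\alpha\omega$ has the left derivative
$$\mathcal D\omega(s)=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty[\omega(s+x)-\omega(s)]\,x^{\alpha-2}dx .$$

Suppose the $\omega_i$ are locally Lipschitz, and let $\omega$ be their minimum. If $\omega(s)=\omega_i(s)$, then $\mathcal D\omega(s)\le\mathcal D\omega_i(s)\le0$. Hence $J^\alpha\omega$ is nonincreasing.

In general, apply this to the averages $\varepsilon^{-1}\int_0^\varepsilon\omega_i(s+x)\,dx$. They are locally Lipschitz and satisfy the same hypotheses. Then let $\varepsilon\to0$. □

**Proof of Theorem 3, sufficiency:** For $\alpha\ge1$ use Theorem 1. Let $1/2\le\alpha<1$, and fix $m\le N-2$.

By Proposition 1.1 there are $0\le y_1\le y_2\le\infty$ such that, at stage $m+1$, the action $d_1$ is optimal on $(0,y_1)$, sampling is optimal on $(y_1,y_2)$, and $d_2$ is optimal on $(y_2,\infty)$. We study the continuous function $\Phi=h_m\Delta_m$ on these three intervals.

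*(a) $\Phi$ is convex on $(0,y_1)$.* Put $W_n=h_n(\rho_1^n-V_n)\ge0$. Then
$$\Phi=c\,h_m+J^\alpha W_{m+1}-J^{2\alpha}W_{m+2}.$$
The posterior at $(m+1,s)$ has density proportional to $|\theta|^{-\alpha}$ with respect to the posterior at $(m+2,s)$, and this density increases in $\theta$. Proposition 1.1 therefore gives $\rho_1^{m+2}-V_{m+2}\le\rho_1^{m+1}-V_{m+1}$. So both $W_{m+1}$ and $W_{m+2}$ vanish on $(0,y_1)$.

For $s<y_1\le t$, the kernel $(t-s)^{\alpha-1}$ is convex in $s$. The kernel $(t-s)^{2\alpha-1}$ is concave in $s$, because $0\le2\alpha-1<1$. This proves (a).

*(b) $\Phi$ is nondecreasing on $(y_1,y_2)$.* Put $g=p+u_{m+2}$, or $g=p$ if $m+2=N$. By (2.1), $0\le g\le c_1$, and
$$-u_{m+1}=p+V_{m+1}-r_1^{m+1}\le\min\{p,Pg\},$$
with equality on $(y_1,y_2)$. Put $\omega_1=p\,h_{m+1}$ and $\omega_2=h_{m+1}Pg$. Then
$$\Phi=J^\alpha\chi-J^\alpha\min\{\omega_1,\omega_2\},$$
where $\chi\ge0$ and $\chi=0$ on $(y_1,y_2)$.

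Since $\alpha<1$, the function $J^\alpha\chi$ is nondecreasing on $(y_1,y_2)$. The function $J^\alpha\omega_1=p\,h_m$ is nonincreasing. So is $J^\alpha\omega_2=J^{2\alpha}(h_{m+2}g)$, because $2\alpha\ge1$. Lemma 4 with $H=c_1h_{m+1}$ proves (b).

*(c) $\Delta_m$ is nondecreasing on $(y_2,\infty)$.* On that interval $u_{m+1}$ agrees with the nondecreasing function $c-P(\rho_2^{m+2}-V_{m+2})$. Since $S_{m+1}>S_m$, the claim follows from Proposition 1.2(i).

By (a) and (b), $\Phi$ is first nonincreasing and then nondecreasing to the left of $y_2$. By (c), if $\Phi\le0$ at a point to the right of $y_2$, then $\Phi\le0$ between $y_2$ and that point. Hence $\{\Delta_m\le0\}$ is an interval, and (2.2) applies. □

**Proof of Theorem 3, necessity:** Let $\alpha<1/2$. For small $\eta>0$ put $\varepsilon=\eta^\alpha$. Test $\theta=-1$ against $\theta=-\eta$, with prior probabilities $4/5$ and $1/5$, with $0$–$1$ loss and with $N=\infty$. The costs are $c_k=\ell_k\varepsilon^3$, where $\ell_1=1$ and $\ell_2=4/3$.

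The posterior odds of $H_2$ are $z=\frac14\varepsilon^me^{(1-\eta)S_m}$. Express all risks as functions of $z$, and multiply them by $(1+z)/\varepsilon^3$. Equation (1.2) becomes
$$v(z)=\min\{z\varepsilon^{-3},\ \varepsilon^{-3},\ R_1(z),\ R_2(z)\},\qquad R_k(z)=\ell_k(1+z)+Ev(zZ_k).$$
Here $Z_k=\varepsilon^ke^{(1-\eta)T_k}$, and $T_k$ is gamma with shape $k\alpha$ and scale one. The functions $v$ and $R_k$ are nondecreasing and concave, being infima of affine functions with nonnegative coefficients.

*A uniform bound.* Taking six single observations and then deciding gives
$$v(z)\le6(1+z)+\varepsilon^{-3}E\sqrt{zZ_6}\le6(1+z)+2^{6\alpha}\sqrt z\le10(1+z).$$
Hence $(v(z)-10)^+\le\min\{10z,\varepsilon^{-3}\}\le10z^{4/5}\varepsilon^{-3/5}$. For bounded $z$ and $k=1,2$, this gives
$$E\,(v(zZ_k)-10)^+=O(\varepsilon^{1/5}).\tag{4.1}$$

*The limits.* We compute $v_j(z)=\lim_{\eta\to0}v(\varepsilon^jz)$ by downward induction on $j\ge1$. These limits are concave and at most $10$, and the convergence is locally uniform on $(0,\infty)$. Write $Qg(z)=Eg(ze^{T_1})$.

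Suppose $j\ge0$ and $v_{j+1},v_{j+2}$ exist. Then (4.1) and bounded convergence give
$$R_k(\varepsilon^jz)\to\ell_k\,(1+z\,1_{\{j=0\}})+Q^kv_{j+k}(z),\qquad k=1,2 .$$
For $j\ge4$, stopping shows that $v_j=0$. Hence $v_3(z)=\min\{z,1\}$. Put
$$a=Qv_3,\qquad b=(a-\tfrac13)^+ .$$
The function $b$ equals $\frac23$ on $[1,\infty)$, is less than $\frac23$ on $(0,1)$, and vanishes on some interval $(0,z_0]$.

For $j\le2$ the loss from stopping tends to infinity, while $R_1$ and $R_2$ stay bounded. For $j=2$ we obtain
$$v_2=\min\{1+a,\tfrac43\}=1+a-b .$$
For $j=1$,
$$R_1(\varepsilon z)\to2+Qa(z)-Qb(z),\qquad R_2(\varepsilon z)\to\tfrac43+Qa(z).\tag{4.2}$$
Since $Qb\le\frac23$, we get $v_1=\frac43+Qa$. For $j=0$,
$$R_2(z)-R_1(z)\to\tfrac13(1+z)+Q^2v_2(z)-Qv_1(z)=\tfrac13z-Q^2b(z).\tag{4.3}$$

*Three values of the odds.* Since $Qb(\frac12)<\frac23$, (4.2) shows that for small $\eta$ the only optimal action at odds $\varepsilon/2$ is $b_2$. At odds $1$ the limit in (4.3) is $-\frac13$, so the same holds there.

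On the other hand, as $z\to0$,
$$Q^2b(z)\le\Pr\{T_2>\log(z_0/z)\}=O\big(z\,(\log(1/z))^{2\alpha-1}\big)=o(z),$$
because $\alpha<1/2$. So the limit in (4.3) is positive at some fixed $z^*\in(0,1)$. For small $\eta$, the only optimal action at odds $z^*$ is $b_1$.

For small $\eta$ we have $\varepsilon/2<z^*<1$. The strict preferences $b_2,b_1,b_2$ persist near these three points by continuity. The odds at stage $I$ increase with $S_I$ and have a positive density on $(\varepsilon^I/4,\infty)$, which contains all three points. Hence no Bayes procedure is monotone. □

## Section 5: Generalization

Now let the batch sizes be $1,\dots,M$, at costs $p+ci$. Theorem 2 of [4] compares any two sizes under $STP_3$. Here too order two is enough, and when $\Theta=\mathbb R$ it is needed.

**Theorem 4:** Let $M\ge2$.

(i) Suppose the family is log-concave. For any available sizes $k<\ell$, the set $\{r_\ell^m\le r_k^m\}$ is an interval. So is the set on which the largest available batch is optimal.

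(ii) If the family is strictly log-concave, $r_\ell^m=r_k^m$ can hold only at the end points of $\{r_\ell^m\le r_k^m\}$.

(iii) If $\Theta=\mathbb R$ and the family is not log-concave, there is a problem in which $r_2^I-r_1^I$ takes the signs $-,+,-$ at three increasing points of the support of $S_I$.

**Proof:** (i) For an available size $j$ put
$$u_j^m=r_j^m-p-V_m=cj+P^jV_{m+j}-V_m .$$
Then $-p\le u_j^m\le cj$, and
$$r_\ell^m-r_k^m=P^ku_{\ell-k}^{m+k}.\tag{5.1}$$
We show by induction on $j$ that $u_j^m\in\mathcal U$ for all $m$. The comparison of actions follows the auxiliary problem of [4]. By (1.2), $u_j^m$ is the maximum of the following functions.

* For $d_1$ and $d_2$: the functions $cj-P^j(\rho_i^{m+j}-V_{m+j})$, $i=1,2$. These are monotone.
* For $b_i$ with $i<j$: the function $P^iu_{j-i}^{m+i}-p$. It is in $\mathcal U$ by the induction hypothesis and Lemma 2.
* For $b_j$: the constant $-p$.
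* For $b_i$ with $i>j$: the function $-p-P^ju_{i-j}^{m+j}$. It is nonpositive.

Hence $u_j^m\in\mathcal U$. By (5.1) and Lemma 2, $r_\ell^m-r_k^m\in\mathcal U$. If $\ell$ is the largest available size, it is optimal on the intersection of the intervals $\{r_\ell^m\le r_k^m\}$, $k<\ell$, with the half-lines $\{r_\ell^m\le\rho_i^m\}$, $i=1,2$.

(ii) The function $P^{k-1}u_{\ell-k}^{m+k}$ is at least $c(\ell-k)-\min\{\rho_1^{m+1},\rho_2^{m+1}\}$. It is therefore positive outside a bounded set, and Lemma 2(ii) applies to it.

(iii) Use the construction of Theorem 2, with $p=(1-\gamma)\eta$ and $c=\gamma\eta$. The bounds leading to (3.3) used only that stopping and $b_1$ are available and that every batch costs at least $c_1$. They hold for every $M$. □

**Example 1:** Consider a normal mean or an exponential rate, with the observations truncated to $(-1,1)$. These families are log-concave, so Theorems 1(i) and 4(i) apply.

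They are not $TP_3$. Take $s=-\delta,0,\delta$ and $t=-1+\delta/2,\ 0,\ 1-\delta/2$. As $\delta\to0$, the determinant of $f(t-s)$ tends to $-f(-1+)f(0)f(1-)<0$.

**Example 2:** Consider the von Mises–Fisher law on the unit sphere of $\mathbb R^d$, $d\ge2$, with known axis and signed concentration $\theta\in\mathbb R$. The sufficient statistic is the cosine of the angle with the axis, and $f(x)=(1-x^2)^{(d-3)/2}$ on $(-1,1)$. By Theorems 1 and 2, the monotonicity property holds for every $d\ge3$ and fails on the circle.

**Example 3:** Let $\nu$ give the masses $1,a,1$ to the points $0,1,2$, where $a>0$. The binomial family is the case $a=2$. The kernel has the minor $a^3-2a$, so order three requires $a\ge\sqrt2$. The monotonicity property holds if and only if $a\ge1$.

## References

[1] Brown, L.D., Cohen, A., and Strawderman, W.E. (1979). Monotonicity of Bayes sequential tests. *Ann. Statist.*, **7**, 1222–1230.

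[2] Chow, Y.S., Robbins, H., and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

[3] Ekström, E., and Wang, Y. (2022). Bayesian sequential composite hypothesis testing in discrete time. *ESAIM Probab. Stat.*, **26**, 265–282.

[4] Greenshtein, E. (1990). Sequential batch sampling. Technical Report 90–12, Department of Statistics, Purdue University.

[5] Ibragimov, I.A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.*, **1**, 255–260.

[6] Karlin, S. (1968). *Total Positivity*. Stanford University Press.

[7] Keilson, J., and Gerber, H. (1971). Some results for discrete unimodality. *J. Amer. Statist. Assoc.*, **66**, 386–389.

[8] Khare, A. (2020). Multiply positive functions, critical exponent phenomena, and the Jain–Karlin–Schoenberg kernel. arXiv:2008.05121.

[9] Kiefer, J., and Weiss, L. (1957). Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.*, **28**, 57–74.

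[10] Lovejoy, W.S. (1987). Some monotonicity results for partially observed Markov decision processes. *Oper. Res.*, **35**, 736–743.

[11] Novikov, A. (2022). Group sequential hypothesis tests with variable group sizes: optimal design and performance evaluation. arXiv:2210.07203.

[12] Rieder, U., and Wentges, P. (1991). On Bayesian group sequential sampling procedures. *Ann. Oper. Res.*, **32**. doi:10.1007/BF02204834.

[13] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

[14] Samko, S.G., Kilbas, A.A., and Marichev, O.I. (1993). *Fractional Integrals and Derivatives*. Gordon and Breach.

[15] Schmitz, N. (1993). *Optimal Sequentially Planned Decision Procedures*. Lecture Notes in Statistics 79, Springer.

[16] Sobel, M. (1953). An essentially complete class of decision functions for certain standard sequential problems. *Ann. Math. Statist.*, **24**, 319–337.
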